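\documentclass[onecolumn]{IEEEtran}
\usepackage{amssymb,amsthm,mathtools}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{dfn}[thm]{Definition}
\DeclareMathOperator{\tr}{tr}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\ot}{\otimes}
\newcommand{\eps}{\varepsilon}
\newcommand{\ev}[1]{\langle #1\rangle}

\begin{document}
\title{The Bekenstein Bound as a Quantum Capacity Per Unit Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A receiver confined to a region of space sees a quantum field through a noisy channel, whose cost observable is the energy and whose zero-cost state is the vacuum. We study its capacities per unit cost in quantum field theory on flat spacetime, assuming only locality, translation covariance with the spectrum condition, and the Reeh--Schlieder property. In two or more space dimensions, we prove that the quantum and private capacities per unit mean energy of a slab of thickness $2R$ are exactly $2\pi R/\hbar c$ nats, with or without two-way classical assistance. The constant in the Bekenstein bound is thus a channel capacity, and it is the same for every such theory. The converse allows adaptive protocols and signals that are not localized. Achievability follows from a pulse-position-modulation scheme that can be built from a single local observable. For a ball of radius $R$, the same capacities lie between $\pi R/\hbar c$ and $2\pi R/\hbar c$. They are asymptotic to the upper value as $R\to\infty$ in every theory with a unique vacuum and a mass gap, while the unassisted capacities of the free electromagnetic field equal the lower value.
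\end{abstract}

\begin{IEEEkeywords}
capacity per unit cost, Bekenstein bound, quantum communication, secret key agreement, algebraic quantum field theory
\end{IEEEkeywords}

\section{Introduction}

The capacity per unit cost of a channel is the amount of information that it can carry reliably for each unit of a resource, when the number of channel uses is unrestricted \cite{Ver}. If the resource is energy, its reciprocal is the least energy needed per bit. Ding, Pavlichin, and Wilde developed this notion for quantum channels \cite{DPW}. Several of the capacities that they computed are infinite, including the quantum capacity per photon of a sufficiently transparent pure-loss channel. They attributed the infinities to the unlimited time available, pointed to an analogy with the time--energy uncertainty relation, and suggested that capacity per unit energy should bear on black-hole physics. Behind these remarks is a basic question. How much energy does a qubit require if the receiver has limited extent, and any quantum field may be used to carry the signal?

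There is a long-standing candidate for the answer. From black-hole thermodynamics, Bekenstein inferred the bound
\begin{equation}\label{eq:bek}
S\le 2\pi RE
\end{equation}
on the entropy of a system of radius $R$ and energy $E$ \cite{Bek}. (We set $\hbar=c=1$ and use natural logarithms.) Bousso argued that $2R$ can be taken to be the width of the system in a single direction \cite{Bou03}. The bound is often read as a limit on communication \cite{BS}. An entropy inequality, however, becomes a capacity only through a coding theorem and a matching converse.

In this paper we prove both. The sender may prepare any state of the field and pays its mean energy. The receiver controls the observables in a region $O$, and the eavesdropper controls everything that commutes with them. Let $\bQ(O)$ and $\bP(O)$ be the quantum and private capacities per unit energy, and let $\bQ_2(O)$ and $\bP_2(O)$ be their versions with unlimited public discussion. For every theory that satisfies the three assumptions of Section~\ref{sec:pre} in at least two space dimensions, and for the slab $\Sigma_R$ of thickness $2R$, we show that
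\begin{equation}\label{eq:main}
\bQ(\Sigma_R)=\bP(\Sigma_R)=\bQ_2(\Sigma_R)=\bP_2(\Sigma_R)=2\pi R.
\end{equation}
Asymptotically, then, a qubit delivered to the slab costs $\hbar c\ln2/(2\pi R)$ of energy, whatever the masses, interactions, or number of species. If the vacuum is unique, this rate is attained by one preparation of one field.

The two halves of \eqref{eq:main} have different origins. For the converse, we split the exterior of the slab between two eavesdroppers, one on each side. Their modular Hamiltonians add up to $-4\pi R$ times the energy, and this limits the growth of their combined uncertainty during any protocol. For achievability, we filter a local observable so that it raises the energy exponentially more efficiently than it lowers it. The pulses move along the slab at nearly the speed of light, and locality guarantees that every theory contains enough such excitations.

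The shape of the region matters. For a ball of radius $R$, all four capacities lie in $[\pi R,2\pi R]$. They are asymptotic to $2\pi R$ for large $R$ if there is a unique vacuum and a mass gap, whereas $\bQ=\bP=\pi R$ for the free electromagnetic field. Section~\ref{sec:priv} contains the converse, Section~\ref{sec:quant} the coding theorem, and Section~\ref{sec:max} the electromagnetic case.

\textit{Related Work}: Casini derived a version of \eqref{eq:bek} from positivity of relative entropy \cite{Cas}, and Bousso gave an order-of-magnitude limit on classical communication \cite{Bou17}. The closest antecedent of our converse is the work of Blanco and Casini \cite{BC}, who combined the modular Hamiltonians of two half-spaces to bound a difference of entropies by the energy. Hayden and Wang \cite{HW} used that bound for channels whose encoder and decoder are both spatially restricted. They also analyzed a free-field example with an unrestricted encoder, and asked whether a Bekenstein bound limits the classical, and hence the quantum, capacity whenever only the decoder is restricted. Theorem~\ref{thm:conv} answers the quantum part of this question. Longo proved \eqref{eq:bek} for the relative entropy of vector states that agree with the vacuum outside the region \cite{Lon}; see \cite{HL,HLM} for extensions. Our treatment of adaptive protocols follows the squashed-entanglement method \cite{CW,TGW,DSW}.

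Our code adapts the pulse-position-modulation (PPM) schemes of \cite{Ver,DPW}. For free fields, the ratio of relative entropy to energy has been studied by eikonal methods \cite{ACHP}, and numerical results for the massive scalar field suggest that it approaches $2\pi R$ at large mass \cite{BCM}. We know of no earlier coding theorem attaining \eqref{eq:bek}. Gaussian optimality for the classical capacity of multimode Gaussian channels is established in \cite{GA}. We need a related statement about coherent states, Lemma~\ref{lem:gauss}, which we prove directly.

\section{Preliminaries}\label{sec:pre}

A \emph{theory} in $d\ge1$ space dimensions assigns to each open region $O\subseteq\mathbb R^{1+d}$ a von Neumann algebra $\cA(O)$ on a separable Hilbert space $\cH$, increasing with $O$ \cite{Ara}. We assume the following throughout.
\begin{enumerate}
\item \emph{Locality.} Algebras of spacelike separated regions commute.
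\item \emph{Covariance and spectrum condition.} Translations are implemented by a continuous unitary group $e^{i(tH-x\cdot P)}$ with $H\ge|P|$ and $H\neq0$. We write $\alpha_{t,x}$ for its adjoint action and $\alpha_t=\alpha_{t,0}$.
\item \emph{Reeh--Schlieder property.} There is a translation-invariant unit vector $\Omega$, the vacuum, that is cyclic for the algebra of every nonempty open region.
\end{enumerate}
The vacuum state is denoted by $\omega$, and it is called unique if $\ker H=\mathbb C\Omega$. We represent a ball and a slab by their domains of dependence,
\begin{equation}
O_R=\{|t|+|x|<R\},\qquad \Sigma_R=\{|t|+|x_1|<R\}.
\end{equation}
For nonempty open $O\subseteq\Sigma_R$, the \emph{channel} of $O$ restricts a density operator on $\cH$ to $\cM=\cA(O)$. Its complementary channel restricts it to the commutant $\cM'$. The cost observable for $n$ uses is the total energy $H_n$ on $\cH^{\ot n}$. Tensor powers of $\Omega$ and $\omega$ are denoted by the same symbols.

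We use Araki's relative entropy $D$, which is monotone under restriction, jointly convex, and lower semicontinuous. It obeys \cite[Ch.~5]{OP}
\begin{align}
\textstyle\sum_xp_xD(\rho_x\Vert\sigma)&=D(\bar\rho\Vert\sigma)+\chi,\label{eq:donald}\\
D(\rho_{12}\Vert\sigma_1\ot\sigma_2)&=D(\rho_1\Vert\sigma_1)+D(\rho_2\Vert\sigma_2)+D(\rho_{12}\Vert\rho_1\ot\rho_2),\label{eq:chain}
\end{align}
where $\bar\rho=\sum_xp_x\rho_x$ and $\chi=\sum_xp_xD(\rho_x\Vert\bar\rho)$ is the Holevo information. For a finite-dimensional register $A$ and an algebra $\cN$ of field operators, put
\begin{equation}
D(A\cN)=D(\rho_{A\cN}\Vert\tr_A\ot\,\omega),\qquad S(A|\cN)=-D(\rho_{A\cN}\Vert\tr_A\ot\,\rho_\cN).
\end{equation}
The conditional entropy $S(A|\cN)$ is concave, decreases when $\cN$ is enlarged, and has modulus at most $\ln\dim A$. By \eqref{eq:chain}, $D(A\cN)=D(\cN)-S(A|\cN)$. If $X$ is classical with $M$ values and $\frac12\Vert\rho-\rho'\Vert\le\eps\le1$, then
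\begin{equation}\label{eq:afw}
|S(X|\cN)_\rho-S(X|\cN)_{\rho'}|\le\eps\ln M+g(\eps),\qquad g(\eps)=(1+\eps)\ln(1+\eps)-\eps\ln\eps.
\end{equation}
The proof in \cite{Win} applies to any von Neumann algebra. It needs only that $0\le S(X|\cN)\le\ln M$ and that the gain in conditional entropy from mixing lies between zero and the entropy of the weights, which follows from \eqref{eq:donald} and \eqref{eq:chain}.

If $\Omega$ is cyclic and separating for $\cN$, we write its modular operator as $\Delta=e^{-K_\cN}$. Recall that $K_\cN\Omega=0$, $K_{\cN'}=-K_\cN$, $\Delta^{it}\cN\Delta^{-it}=\cN$, and
\begin{equation}\label{eq:tomita}
\Vert\Delta^{1/2}a\Omega\Vert=\Vert a^*\Omega\Vert\qquad(a\in\cN).
\end{equation}
The next lemma replaces the equality of the two marginal entropies of a pure state. It is a form of the sum rule of Ceyhan and Faulkner \cite{CF}.

\begin{lem}\label{lem:sum}
Let $A$ and $B$ be finite-dimensional, and let $\Psi\in A\ot B\ot\cH$ be a unit vector in the domain of $K_\cN$. If $D(A\cN)$ or $D(B\cN')$ is finite, then both are, and
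\begin{equation}
D(A\cN)-D(B\cN')=\ev{K_\cN}_\Psi.
\end{equation}
\end{lem}
\begin{proof}
Enlarge $A$ and $B$ to a common dimension and tensor $\Omega$ with a maximally entangled vector. This reduces the claim to trivial $A$ and $B$. By symmetry, assume $D(\cN')<\infty$.

Let $\Delta_{\Omega,\Psi}$ and $\Delta'_{\Omega,\Psi}$ be the relative modular operators for $\cN$ and $\cN'$, and let $\mu,\mu'$ be the spectral distributions of their negative logarithms in $\Psi$. These distributions have integrable negative parts, and their means are $D(\cN)$ and $D(\cN')$ by definition. The Connes cocycle $u_t$ of the two states satisfies $u_t\Psi=\Delta_{\Omega,\Psi}^{it}\Psi$ and $u_t=\Delta^{it}(\Delta'_{\Omega,\Psi})^{it}$ \cite[App.~C]{AM}. Hence
\begin{equation}
\int e^{-itx}d\mu(x)=\ev{e^{itK_\cN}\Psi,(\Delta'_{\Omega,\Psi})^{it}\Psi}=1-it\big(D(\cN')+\ev{K_\cN}_\Psi\big)+o(t).
\end{equation}
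Integrating the imaginary part against $\delta^{-2}e^{-t/\delta}$ over $t>0$ shows that $\int x(1+\delta^2x^2)^{-1}d\mu\to D(\cN')+\ev{K_\cN}_\Psi$ as $\delta\to0$. By monotone convergence on each half-line, this limit is $D(\cN)$.
\end{proof}

Finally, let $\cW_a=\cA(\{x_1-a>|t|\})$ be the algebra of the half-space $x_1>a$. By Borchers' theorem \cite{Bor}, the modular group of $\cW_0$ and the translations of the $(t,x_1)$ plane generate a continuous unitary representation $V$ of the two-dimensional Poincar\'e group $\mathcal P$, in which $\Delta^{it}$ is the boost of rapidity $-2\pi t$. This representation fixes $\Omega$ and moves the translates of $\cW_0$ geometrically. On its smooth vectors,
\begin{equation}\label{eq:borchers}
K_{\cW_a}=K_{\cW_0}-2\pi aH.
\end{equation}
The same statements hold for tensor powers, with the diagonal action.

\section{Private Communication}\label{sec:priv}

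In a \emph{two-way protocol}, the sender and receiver hold finite-dimensional registers $A$ and $B$, which are initially trivial and may change dimension. The protocol is a finite sequence of steps of the following kinds, each of which may depend on the public transcript $T$.
\begin{itemize}
\item The sender applies an instrument with finitely many outcomes to $A$ and announces the outcome.
\item The sender applies a channel from $A$ to $A\ot\cH^{\ot k}$, with finite output energy on every input, and gives up the $k$ new copies of the field. This step costs the expectation of $H_k$.
\item The receiver applies an instrument and announces the outcome. It has finitely many Kraus operators, which are matrices on $B$ with entries in $\cM^{\ot n}$, where $n$ is the number of copies sent so far.
\end{itemize}
An instrument with one outcome is a silent local operation. Every unital completely positive map from a matrix algebra into $\cM^{\ot n}$ can be implemented by a step of the third kind, as one sees by taking the square root of its Choi matrix. By padding with vacua, we may assume that the total number of copies is independent of $T$.

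\begin{dfn}
An $(M,\nu,\eps)$ key protocol is a two-way protocol of expected total cost at most $\nu$, followed by unannounced measurements of $A$ and $B$ with outcomes $X,Y\in\{1,\dots,M\}$. The joint state of $X,Y,T$ and $(\cM')^{\ot n}$ must be within $\eps$, in half the norm distance, of a state in which $X=Y$ is uniform and independent of the rest. A rate per unit cost $r$ is achievable if, for all $\eps,\delta>0$ and all sufficiently large $\nu$, there is such a protocol with $\ln M\ge(r-\delta)\nu$. The supremum of achievable rates is $\bP_2(O)$.
\end{dfn}

The unassisted capacity $\bP(O)$ is defined in the same way from private codes \cite{DPW}. Such a code has $M$ codewords on $\cH^{\ot n}$, each of energy at most $\nu$. They must be distinguishable on $\cM^{\ot n}$ with average error at most $\eps$, and all within $\eps$ of one state on $(\cM')^{\ot n}$. That state need not be the vacuum. Sending a uniformly random message shows that $\bP\le\bP_2$.

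\begin{thm}\label{thm:conv}
In any theory, and for any $O\subseteq\Sigma_R$, every $(M,\nu,\eps)$ key protocol with $\eps\le1$ satisfies
\begin{equation}\label{eq:conv}
(1-2\eps)\ln M\le2\pi R\nu+2g(\eps).
\end{equation}
In particular, $\bP_2(O)\le2\pi R$.
\end{thm}

\begin{proof}
Fix $R'>R$. For $n$ copies, define the commuting subalgebras $\cE=\cW_{R'}^{\ot n}$ and $\cF=(\cW_{-R'}')^{\ot n}$ of $(\cM')^{\ot n}$. By \eqref{eq:borchers},
\begin{equation}\label{eq:KK}
K_\cE+K_\cF=-4\pi R'H_n
\end{equation}
on smooth vectors. Call an operator \emph{regular} if it belongs to $\cE'\cap\cF'$ and its orbit under $\mathcal P$ is smooth in norm. Call a vector regular if it is a finite sum $\sum_j|j\rangle\ot a_j\Omega$ with regular $a_j$, where the $|j\rangle$ are register vectors. On $\cE$ and on $\cF$, the state of a regular vector is dominated by a multiple of $\omega$. Its relative entropies on these algebras are therefore finite, and Lemma~\ref{lem:sum} applies to both.

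We first reduce to protocols whose state, given the transcript, is always a regular vector. Let each party keep the Kraus indices of its operations, so that every outcome has a single Kraus operator. For a smooth probability density $f$ supported near the identity of $\mathcal P$, put $a_f=\int f(h)V(h)aV(h)^*dh$. This operator is regular whenever $a\in\cA(\Sigma_R)^{\ot n}$.

The vectors $a_f\Omega=V(f)a\Omega$ are dense in the form domain of the energy. Indeed, the vectors $a\Omega$ are dense in norm, $V(f)$ maps the Hilbert space boundedly into the domain of the energy, and $V(f)\xi\to\xi$ in the form norm as $f$ concentrates, for every $\xi$ of bounded energy. We can thus approximate, in the form norm, the finitely many columns of each of the sender's Stinespring isometries by orthonormal regular vectors with finite purifying registers.

For a step of the receiver, stack the Kraus operators into an isometry $J$. Replace $J$ by $\theta J_f$ with $0<\theta<1$, and add an outcome with Kraus operator $(1-\theta^2J_f^*J_f)^{1/2}$, on which the protocol aborts. Its entries are regular by the holomorphic functional calculus, and $\theta J_f\to J$ strongly as $\theta\to1$ and $f$ concentrates. There are finitely many steps, so the final state converges in norm. The cost also converges, because the cost of each transmission is the expectation of a convergent matrix on $A$. It therefore suffices to treat regular protocols.

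For a regular unit vector $\Psi\in A\ot B\ot\cH^{\ot n}$, define
\begin{equation}\label{eq:theta1}
\Theta(\Psi)=S(A|\cE)+S(A|\cF).
\end{equation}
Two applications of Lemma~\ref{lem:sum} give $S(A|\cE)=-S(A|B\cE')$. Since $\cF\subseteq\cE'$, it follows that $\Theta\ge0$. Lemma~\ref{lem:sum} and \eqref{eq:KK} also give
\begin{equation}\label{eq:theta2}
\Theta(\Psi)=4\pi R'\ev{H_n}_\Psi-\big[D(B\cF')-D(\cE)\big]-\big[D(B\cE')-D(\cF)\big],
\end{equation}
an expression that involves only the marginal on $B\ot\cH^{\ot n}$. We follow $\Theta$ through the three kinds of step.

A step of the receiver leaves the average states on $A\cE$ and $A\cF$ unchanged. By \eqref{eq:theta1} and concavity, it does not increase $\Theta$ on average.

An instrument of the sender, with outcome $x$, leaves the average state on $B\ot\cH^{\ot n}$ unchanged. By \eqref{eq:theta2} and \eqref{eq:donald},
\begin{equation}\label{eq:drop}
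\Theta(\Psi)-\sum_xp_x\Theta(\Psi_x)=\big[\chi(B\cF')-\chi(\cE)\big]+\big[\chi(B\cE')-\chi(\cF)\big]\ge0,
\end{equation}
where $\chi(\cdot)$ is the Holevo information of the ensemble on the indicated algebra.

A transmission leaves the marginal on $B$ and the old copies unchanged. Use \eqref{eq:chain} to split each relative entropy in \eqref{eq:theta2} into an old part, a new part, and a mutual information between the two. The new part and the mutual information are at least as large for $B\cF'$ as for its subalgebra $\cE$, and likewise for $B\cE'$ and $\cF$. Neither bracket decreases, so $\Theta$ grows by at most $4\pi R'$ times the cost of the step.

Initially $\Theta=0$, so its final average is at most $4\pi R'\nu$. Apply \eqref{eq:drop} to the measurement of $X$. Since $\Theta(\Psi_x)\ge0$ and $Y$ is obtained from $B$, averaging over transcripts gives
\begin{equation}
S(X|\cE T)+S(X|\cF T)-2S(X|YT)\le4\pi R'\nu.
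\end{equation}
By \eqref{eq:afw}, each of the first two terms is at least $(1-\eps)\ln M-g(\eps)$, and $S(X|YT)\le\eps\ln M+g(\eps)$. Letting $R'\to R$ proves \eqref{eq:conv}.
\end{proof}

Privacy is essential here. For the free massless scalar field in $d=2$, there are classical waves of arbitrarily small energy that equal one on the disc $|x|<R$ at time zero: let the initial field decrease linearly in $\ln|x|$ out to a large radius. The corresponding coherent states shift a fixed Gaussian observable in the disc by a fixed amount. The classical capacity per unit energy is therefore infinite.

\section{Quantum Communication}\label{sec:quant}

\begin{dfn}
An $(M,\nu,\eps)$ quantum code consists of a channel from $\mathbb C^M$ to $\cH^{\ot n}$, all of whose outputs have energy at most $\nu$, and a silent operation of the receiver with output $\mathbb C^M$. Their composition must be within $\eps$ of the identity in half the diamond norm. The supremum of the rates per unit cost achievable by such codes is $\bQ(O)$. The capacity $\bQ_2(O)$ is defined likewise from two-way protocols that end within $\eps$ of a maximally entangled state of Schmidt rank $M$.
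\end{dfn}

All of these operations are ordinary Hilbert-space isometries followed by partial traces, and the eavesdropper's algebra acts on the discarded field. The usual fact that quantum communication is private thus applies, giving
\begin{equation}\label{eq:order}
\bQ\le\bP\le\bP_2,\qquad\bQ\le\bQ_2\le\bP_2.
\end{equation}

\begin{thm}\label{thm:main}
The following hold for any theory as defined in Section~\ref{sec:pre}, and for each of $\bQ,\bP,\bQ_2,\bP_2$.
\begin{enumerate}
\item[(a)] If $d\ge2$, the capacity per unit energy of $\Sigma_R$ equals $2\pi R$ for every $R>0$.
\item[(b)] The capacity per unit energy of $O_R$ lies in $[\pi R,2\pi R]$ for every $R>0$.
\item[(c)] If the vacuum is unique and $0$ is isolated in the spectrum of $H$, the capacity per unit energy of $O_R$ is $2\pi R\,(1-o(1))$ as $R\to\infty$.
\end{enumerate}
\end{thm}

By Theorem~\ref{thm:conv} and \eqref{eq:order}, $\bQ$ is finite and it remains to bound it from below. We first construct a code from an arbitrary local pulse and then design the pulse. In this section, $K=K_\cM$.

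\subsection{Pulse-Position-Modulation Scheme for Quantum Communication}

\begin{prp}\label{prp:ppm}
If $u\in\cM$ is unitary and $u\Omega$ has finite energy, then
\begin{equation}\label{eq:ppm}
\ev{K}_{u\Omega}\le\bQ(O)\,\ev{H}_{u\Omega}.
\end{equation}
\end{prp}

By \eqref{eq:tomita}, $\ev{e^{-K}}_{u\Omega}=1$, so the left side is well defined in $[0,\infty]$. It is the receiver's relative entropy with respect to the vacuum \cite[Prop.~2.8]{Lon}, while the eavesdropper's relative entropy vanishes. Thus \eqref{eq:ppm} is the rate that one expects from \cite{DPW}. The following construction does not require local density matrices.

\begin{proof}
We may assume $\ev{K}_{u\Omega}>0$, so that $c=\ev{\Omega,u\Omega}$ has modulus less than one. Fix $0<r<\ev{K}_{u\Omega}$ and $\eps\in(0,1)$. For large $N$, put $v=u^{\ot N}$ and $M=\lfloor\eps^3e^{Nr}\rfloor$.

\smallskip\noindent\textit{Encoding}: Use $M$ blocks of $N$ copies each. As in \cite{DPW}, remove the vacuum component of the pulse by setting
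\begin{equation}
\xi=(v\Omega-c^N\Omega)/\sqrt{1-|c|^{2N}}.
\end{equation}
Map $|m\rangle$ to the vector $\xi_m$ with $\xi$ in block $m$ and the vacuum elsewhere. These vectors are orthonormal, and the energy has no matrix elements between distinct ones. Every encoded state therefore costs $N\ev{H}_{u\Omega}/(1-|c|^{2N})$.

\smallskip\noindent\textit{Decoding}: The modular Hamiltonian $K_N$ of a block is a sum of $N$ copies of $K$. By the law of large numbers, for large $N$ there is $\phi\in C_c^\infty((Nr,\infty))$ with $0\le\phi\le1$ and $\Vert\phi(K_N)v\Omega-v\Omega\Vert\le\eps$. Integrating the modular orbit of $v$ against the Fourier transform of $\phi$ gives $w\in\cM^{\ot N}$ with $w\Omega=\phi(K_N)v\Omega$. By \eqref{eq:tomita}, $\omega(ww^*)\le e^{-Nr}$. The spectral projection $\Pi$ of $ww^*$ for $(\eps^2,\infty)$ satisfies $\Vert(1-\Pi)w\Vert\le\eps$, and so
\begin{equation}
p:=\omega(\Pi)\le\eps^{-2}e^{-Nr}\le\eps/M,\qquad\Vert(1-\Pi)v\Omega\Vert\le2\eps.
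\end{equation}
On each block the receiver applies the isometry
\begin{equation}
J=|0\rangle\ot(1-\Pi)+|1\rangle\ot v^*\Pi,
\end{equation}
which records a detected pulse in a qubit and removes it from the field. He then maps the string $e_m$ with a single one in position $m$ coherently to $|m\rangle$.

\smallskip\noindent\textit{Error Analysis}: Let $C_{m'm}=\ev{e_{m'}\ot\Omega,J^{\ot M}\xi_m}$. The diagonal entries equal $(1-p)^{M-1}\ev{v\Omega,\Pi\xi}$. The off-diagonal entries equal
\begin{equation}
(1-p)^{M-2}\ev{\Omega,(1-\Pi)\xi}\ev{v\Omega,\Pi\Omega},
\end{equation}
which has modulus at most $p$ because $\xi\perp\Omega$. Hence $\Vert C-I\Vert\le2\eps+4\eps^2+o(1)$. The isometries $|m\rangle\mapsto J^{\ot M}\xi_m$ and $|m\rangle\mapsto e_m\ot\Omega$ differ in norm by at most $(2\Vert C-I\Vert)^{1/2}$, so the diamond-norm error is $O(\sqrt\eps)$. Finally, $\ln M=Nr-O(1)$. Taking the largest $N$ allowed by the budget, and then letting $r$ increase to $\ev{K}_{u\Omega}$, proves \eqref{eq:ppm}. (If the pulse had zero energy, $N$ would be unrestricted, contradicting $\bQ<\infty$.)
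\end{proof}

From now on, call an operator \emph{smooth} if its orbit under time translations is smooth in norm. Weak pulses give a bound in which the modular Hamiltonian no longer appears.

\begin{lem}\label{lem:weak}
Every nonzero smooth $L\in\cM$ satisfies
\begin{equation}\label{eq:weak}
\Vert L\Omega\Vert^2\left(\ln\frac{\Vert L\Omega\Vert^2}{\Vert L^*\Omega\Vert^2}-1\right)\le\bQ(O)\left(\Vert H^{1/2}L\Omega\Vert^2+\Vert H^{1/2}L^*\Omega\Vert^2\right).
\end{equation}
\end{lem}
\begin{proof}
Let $f(x)=x-1+e^{-x}\ge0$. For smooth self-adjoint $Y\in\cM$ and $u=e^{i\kappa Y}$, inequality \eqref{eq:ppm} reads
\begin{equation}
\Vert f(K)^{1/2}(u-1)\Omega\Vert^2\le\bQ\,\Vert H^{1/2}(u-1)\Omega\Vert^2.
\end{equation}
Since $[H,Y]$ is bounded, $(u-1)\Omega/\kappa\to iY\Omega$ in the graph norm of $H$ as $\kappa\to0$. Closed forms are lower semicontinuous, so $\Vert f(K)^{1/2}Y\Omega\Vert^2\le\bQ\Vert H^{1/2}Y\Omega\Vert^2$. Add the cases $Y=L+L^*$ and $Y=i(L-L^*)$. The parallelogram identity then bounds $\Vert f(K)^{1/2}L\Omega\Vert^2$ by the right side of \eqref{eq:weak}. It is at least the left side, by $f(x)\ge x-1$, Jensen's inequality, and \eqref{eq:tomita}.
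\end{proof}

\subsection{Design of the Pulse}

We need an operator $L$ for which $L^*$ nearly annihilates the vacuum. It is obtained from a filter of finite duration that suppresses negative frequencies.

\begin{lem}\label{lem:filter}
For every $\delta\in(0,1)$ there are $c,C>0$ and, for all large $s$, continuous functions $f_s$ on $[-1,1]$ such that $F_s(x)=\int_{-1}^1f_s(t)e^{ixt}dt$ satisfies
\begin{align}
|F_s(x)|&\le Ce^{-(\pi-\delta)s/2}&&\text{for }x\le0,\label{eq:f1}\\
|F_s(x)|&\le Ce^{-cs}&&\text{for }x\ge(1+\delta)s,\label{eq:f2}\\
|F_s(x)|&\ge cs^{-1/2}&&\text{for }|x-s|\le1.\label{eq:f3}
\end{align}
\end{lem}
\begin{proof}
Let $\theta_1=\pi/2-\delta/4$. Choose $\theta_2>0$ so small that $\eta=(1+\delta)\sin2\theta_2$ satisfies $\eta>2\theta_2$ and $\eta\ln\sec\theta_1\le\delta/4$. Put
\begin{equation}
f_s(t)=(1-t^2)^{\eta s/2}e^{-is\operatorname{artanh}t}.
\end{equation}
The substitution $t=\tanh z$ gives
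\begin{equation}
F_s(x)=\int_{\mathbb R}(\cosh z)^{-\eta s-2}e^{i(x\tanh z-sz)}dz.
\end{equation}
The contour can be moved to $\operatorname{Im}z=\theta$ for any $|\theta|<\pi/2$. On this line, $y=|\cosh z|^{-2}$ is integrable and at most $\sec^2\theta$, and the integrand has modulus
\begin{equation}
y\exp\left(s\theta+\tfrac12\eta s\ln y-\tfrac12xy\sin2\theta\right).
\end{equation}
For $x\le0$, take $\theta=-\theta_1$. The exponent is at most $-s\theta_1+s\delta/4$, which gives \eqref{eq:f1}. For $x\ge(1+\delta)s$, take $\theta=\theta_2$. Since $\ln y-y\le-1$, the exponent is at most $s(\theta_2-\eta/2)$, which gives \eqref{eq:f2}.

For \eqref{eq:f3}, put $z=u/\sqrt s$ on the real line. The integrand tends to $e^{-\eta u^2/2}$, uniformly over $|x-s|\le1$, and is dominated by $(1+\eta u^2/2)^{-1}$ once $\eta s\ge1$. Thus $\sqrt sF_s(x)\to\sqrt{2\pi/\eta}$ uniformly in that range.
\end{proof}

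The filter becomes more effective when it acts on an observable that creates no low energies.

\begin{prp}\label{prp:gap}
Fix $\gamma\in[0,1)$. Let $\ell_j,E_j$ be positive and bounded away from zero, with $\ell_jE_j\to\infty$. Let $O_{(j)}$ be open regions, each contained in a slab, and let $Z_j$ be smooth self-adjoint operators with $\alpha_t(Z_j)\in\cA(O_{(j)})$ for $|t|\le\ell_j$. Suppose that the spectral measures $\mu_j$ of $H$ in $Z_j\Omega$ satisfy
\begin{equation}
\operatorname{supp}\mu_j\subseteq[\gamma E_j,\infty),\qquad\sup_j\int(1+\lambda)\,d\mu_j(\lambda)<\infty,\qquad\mu_j\{|\lambda-E_j|\le1/\ell_j\}\ge e^{-o(\ell_jE_j)}.
\end{equation}
Then $\liminf_j\bQ(O_{(j)})/\ell_j\ge\pi(1+\gamma)$.
\end{prp}
\begin{proof}
Drop the index $j$, fix $\delta$, and put $s=(1+\gamma)\ell E$ and
\begin{equation}
L=\int_{-1}^1f_s(t)e^{i\gamma\ell Et}\alpha_{\ell t}(Z)\,dt.
\end{equation}
This is a smooth element of the receiver's algebra, and
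\begin{equation}
L\Omega=F_s\big(\ell(\gamma E+H)\big)Z\Omega,\qquad L^*\Omega=\overline{F_s}\big(\ell(\gamma E-H)\big)Z\Omega.
\end{equation}
By \eqref{eq:f1}, both $\Vert L^*\Omega\Vert^2$ and $\Vert H^{1/2}L^*\Omega\Vert^2$ are $O(e^{-(\pi-\delta)s})$. By \eqref{eq:f3}, $\Vert L\Omega\Vert^2\ge e^{-o(s)}$. If $\lambda\ge(1+2\delta)E$, then $\ell(\gamma E+\lambda)\ge(1+\delta)s$, so \eqref{eq:f2} gives
\begin{equation}
\Vert H^{1/2}L\Omega\Vert^2\le(1+2\delta)E\,\Vert L\Omega\Vert^2+O(e^{-2cs}).
\end{equation}
Lemma~\ref{lem:weak} now yields
\begin{equation}
\bQ\ge\frac{(\pi-\delta)(1+\gamma)\ell E-o(\ell E)}{(1+2\delta)E+o(1)}.
\end{equation}
Let $j\to\infty$ and then $\delta\to0$.
\end{proof}

In a slab we can create the required gap ourselves, by selecting a large momentum parallel to its faces. The next lemma shows that this selection leaves enough spectral weight.

\begin{lem}\label{lem:fast}
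Let $Z\in\cA(O_r)$ be self-adjoint with $Z\Omega\notin\ker H$. Let $\mu(d\lambda,dp)$ be the joint spectral measure in $Z\Omega$ of $H$ and one component of $P$. For all $\gamma\in(0,1)$ and $a>0$,
\begin{equation}
\int_{|p|>\gamma\lambda}e^{a\lambda}\,d\mu=\infty.
\end{equation}
\end{lem}
\begin{proof}
We use two facts about the analytic wave front set of a tempered distribution $W$ \cite[Lemma~8.4.17 and Thm.~8.5.6]{Hor}. First, if $\widehat W$ is supported in a closed cone, then all covectors in this set lie in that cone. Second, if the maximum over $\operatorname{supp}W$ of a real-analytic function $\varphi$ is attained at a point where $d\varphi\ne0$, then $d\varphi$ belongs to this set at that point.

Consider $W(t,y)=\int\sin(\lambda t-py)\,d\mu$. Up to a constant factor, it is the vacuum expectation of the commutator of $Z$ with a translate. By locality, it is supported in $|y|\le|t|+2r$. It is not identically zero, since the distribution of $\lambda\ge0$ is not concentrated at zero.

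Suppose that the integral in the statement is finite. As $|p|\le\lambda$, the contribution of $|p|>\gamma\lambda$ to $W$ is then real analytic. By the first fact, every covector $(\tau,\zeta)$ in the analytic wave front set of $W$ satisfies $|\zeta|\le\gamma|\tau|$. Now $\varphi=y-\sqrt{1+t^2/\gamma^2}$ tends to $-\infty$ at infinity on $\operatorname{supp}W$, so it attains a maximum there. Its differential has $\zeta=1$ and $|\tau|<1/\gamma$, contradicting the second fact.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For any $r\in(0,R)$ there is a smooth self-adjoint $Z\in\cA(O_r)$ with $HZ\Omega\ne0$. To obtain it, use cyclicity for $O_{r/2}$ and average over a short time. Put $\ell=R-r$.

(a) Fix $0<\gamma<\gamma'<1$ and apply Lemma~\ref{lem:fast} to $P_2$ and $\gamma'$. Since the measure has no exponential moment on that cone, there are $E_j\to\infty$ such that
\begin{equation}\label{eq:weight}
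\mu\{|\lambda-E_j|\le1/\ell,\ |p|>\gamma'\lambda\}\ge e^{-o(E_j)}.
\end{equation}
For large $j$, choose an even $\phi_j\in C_c^\infty(\mathbb R)$ with $0\le\phi_j\le1$ that vanishes for $|p|\le\gamma E_j$ and equals one for $\gamma'(E_j-1/\ell)\le|p|\le E_j+1/\ell$. Integrating the $x_2$-translates of $Z$ against its Fourier transform gives a smooth self-adjoint $Z_j\in\cA(\Sigma_r)$ with $Z_j\Omega=\phi_j(P_2)Z\Omega$. Because $H\ge|P_2|$, this vector contains no energy below $\gamma E_j$. Proposition~\ref{prp:gap} gives $\bQ(\Sigma_R)\ge\pi(1+\gamma)(R-r)$. Let $\gamma\to1$ and $r\to0$.

(b) Choose $E_j$ as in \eqref{eq:weight}, using any component of $P$. Proposition~\ref{prp:gap} with $Z_j=Z$ and $\gamma=0$ gives $\bQ(O_R)\ge\pi(R-r)$. Let $r\to0$.

(c) Fix $r$ and $Z$, and subtract $\omega(Z)$ from $Z$. The support of the energy measure of $Z\Omega$ now has a minimum $m>0$. For $\gamma\in(0,1)$, the interval $[m,m/\gamma]$ has positive measure. For large $\ell$, it therefore contains a point $E$ whose $1/\ell$-neighborhood has measure at least a constant times $1/\ell$. Since $\gamma E\le m$, Proposition~\ref{prp:gap} applies along any sequence $R\to\infty$ and gives $\liminf\bQ(O_R)/R\ge\pi(1+\gamma)$. Let $\gamma\to1$.
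\end{proof}

The many copies of the field used by the code can be replaced by distant parts of one slab.

\begin{cor}\label{cor:one}
If $d\ge2$ and the vacuum is unique, quantum codes with $n=1$ achieve the rate $2\pi R$ per unit energy for $\Sigma_R$.
\end{cor}
\begin{proof}
Both sides of \eqref{eq:weak} converge when the integral defining $Z_j$ is truncated to a growing bounded interval. Every rate below $2\pi R$ is therefore achieved by the PPM scheme for some bounded $O\subset\Sigma_R$ and some smooth $u$. Fix such a code, with $n$ copies. Its codewords are $a_m\Omega$, with $a_m$ in the algebraic tensor product of the smooth elements of $\cA(O)$. By Kaplansky's density theorem, we can approximate its decoding isometry on the code space by a contraction $J_0$ with entries in the algebraic tensor power of $\cA(O)$.

Place the $n$ factors at mutually spacelike positions along the $x_2$ axis. This defines a $*$-homomorphism $\iota$ from the algebraic tensor power into $\cA(\Sigma_R)$. For a unique vacuum, large spatial translations converge weakly to the projection onto $\Omega$ \cite[Ch.~4]{Ara}. Thus $\omega\circ\iota\to\omega^{\ot n}$ pointwise as the positions are sent successively to infinity. Consequently, the Gram matrix and the energy matrix of the vectors $\iota(a_m)\Omega$ converge to their values for $n$ copies, and so does the Gram matrix of the errors $\iota(J_0a_m)\Omega-e_m\ot\Omega$.

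It remains to make $J_1=\iota(J_0)$ a contraction. Replace it by $J_1\min(1,|J_1|^{-1})$. For every integer $k\ge1$ we have $(x-1)_+\le x^k/k$ for $x\ge0$, so this changes the action on a code vector $\zeta$ by at most $k^{-1}\ev{\zeta,(J_1^*J_1)^k\zeta}^{1/2}$. For normalized $\zeta$, the limit of this bound is at most $1/k$, and $k$ is arbitrary. Completing the contraction to an isometry and orthonormalizing the codewords gives a one-copy code with arbitrarily close cost and error.
\end{proof}

\section{Capacities per Unit Cost of the Electromagnetic Field}\label{sec:max}

For the unassisted capacities, the lower bound in Theorem~\ref{thm:main}(b) cannot be improved.

\begin{thm}\label{thm:max}
For the free electromagnetic field in $d=3$, $\bQ(O_R)=\bP(O_R)=\pi R$ for every $R>0$.
\end{thm}

We reduce the converse to a statement about classical waves by means of the following lemma.

\begin{lem}\label{lem:gauss}
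Let $\Phi$ be a bosonic Gaussian channel on finitely many modes, with faithful vacuum output $\sigma$, and let $G=\sum_{jk}h_{jk}a_j^*a_k$ with $h\ge0$. If $D(\Phi(\rho)\Vert\sigma)\le\tr G\rho$ holds for all coherent states, then it holds for all states.
\end{lem}
\begin{proof}
Dilate $\Phi$ to a Gaussian unitary with vacuum ancillas. For a coherent amplitude $\zeta$ of the inputs and ancillas, the output relative entropy $q(\zeta)$ is a finite nonnegative real quadratic form. After multiplying $h$ by a factor arbitrarily close to one, we can therefore treat the ancillas as inputs of large cost, and $\Phi$ as a partial trace.

By the modewise Schmidt decomposition \cite{BR}, we may take the input annihilators to be
\begin{equation}
c_k=u_kb_k-v_ke_k^*,\qquad d_k=u_ke_k-v_kb_k^*,\qquad u_k^2-v_k^2=1,\quad u_k,v_k>0,
\end{equation}
together with some that act only on the environment. Here $b_k$ and $e_k$ are output and environment modes. Then $\sigma\propto\exp(-\sum_k\beta_kb_k^*b_k)$ with $\beta_k=\ln(u_k^2/v_k^2)$, and $q(\zeta)=\sum_k\beta_k|u_k\zeta_{c_k}+v_k\bar\zeta_{d_k}|^2$. Let $\vartheta(z)=z/(1-e^{-z})$, which is positive and convex with $\vartheta(0)=1$. Averaging the hypothesis over $\zeta$ and $i\zeta$ gives
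\begin{equation}\label{eq:phase}
\sum_k\left[\vartheta(\beta_k)|\zeta_{c_k}|^2+\vartheta(-\beta_k)|\zeta_{d_k}|^2\right]\le\zeta^*h\zeta.
\end{equation}

Let $N$ be the input photon number and $\cV$ the finite-dimensional space $\{N\le n\}$. Adjoin an orthogonal copy $\Omega'$ of the vacuum, marked by a flag in the environment, and write $\rho_\xi$ for the output of a vector $\xi$. For $\eps>0$, let $\psi$ maximize
\begin{equation}\label{eq:funct}
D(\rho_\xi\Vert\sigma)-\ev{G+2\eps N}_\xi+\eps\ln|\ev{\Omega',\xi}|^2
\end{equation}
over unit vectors in $\cV\oplus\mathbb C\Omega'$. A maximizer exists because entropy is continuous at bounded photon number. We will show that $N\psi=0$, so that \eqref{eq:funct} is never positive. Letting $\eps$ and then the weight of $\Omega'$ tend to zero proves the claim on $\cV$. Convexity and lower semicontinuity then give the general case.

Let $\rho=\rho_\psi$, with eigenvalues $p_i$, and put $z_{ij}=\ln(p_j/p_i)$. Since $\rho$ dominates a positive multiple of $\sigma$, the Hermitian form $\Lambda$ of $\ln\rho-\ln\sigma$ is finite on all vectors of finite photon number. For a vector $\phi$, write $\phi_{ij}$ for its coefficients in the Schmidt vectors of $\psi$, and put $\phi^\circ=\phi-\ev{\psi,\phi}\psi$. For $\xi=\psi+t\phi$ with $\phi\in\cV$, and $\tau=\Vert\xi\Vert^2$, maximality reads
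\begin{equation}
\big[D(\rho_\xi\Vert\rho)-\tau+1\big]-(1+\eps)\big[\tau\ln\tau-\tau+1\big]\le\Gamma(\xi)-\Gamma(\psi),
\end{equation}
where $\Gamma$ is the form of $G+2\eps N-\Lambda$ plus a multiple of the identity. The first bracket is nonnegative and the second is $O(t^2)$, so $\Gamma(\phi,\psi)=0$ for all $\phi\in\cV$.

The first bracket is $\tr[\rho_\xi(\ln\rho_\xi-\ln\rho)-\rho_\xi+\rho]$, which cannot increase under compression to finitely many eigenvectors of $\rho$. Expanding the compressions bounds its $t^2$ coefficient from below by
\begin{equation}
\frac12\sum_{ij}\frac{\vartheta(z_{ij})}{p_j}\left|\sqrt{p_j}\,\phi_{ij}+\sqrt{p_i}\,\bar\phi_{ji}\right|^2.
\end{equation}
Averaging over $\phi$ and $i\phi$ yields $\Gamma(\phi)\ge\sum_{ij}\vartheta(z_{ij})|\phi^\circ_{ij}|^2-\eps\Vert\phi\Vert^2$. Sum this over $\phi=a\psi\in\cV$, where $a$ runs through the input annihilators, and subtract $\Gamma(N\psi,\psi)=0$. Since $\sum_aa^*Ga=(N-1)G$, we obtain
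\begin{equation}\label{eq:lower}
\Xi:=\operatorname{Re}\Lambda(N\psi,\psi)-\sum_a\Lambda(a\psi)\ \ge\ \ev{G+\eps N}_\psi+\sum_{a,i,j}\vartheta(z_{ij})|(a\psi)^\circ_{ij}|^2.
\end{equation}

We next bound $\Xi$ from above. Terms involving environment modes cancel, because these modes commute with $\Lambda$. Suppressing the index $k$, and writing $x=u\sqrt{p_j}$, $y=v\sqrt{p_i}$, and $w=z_{ij}+\beta=\ln(x^2/y^2)$, we are left with
\begin{equation}
\Xi=\sum_{k,i,j}w\,(x^2-y^2)|b_{ij}|^2,\qquad(x^2-y^2)b_{ij}=x\,(c\psi)_{ij}+y\,\overline{(d\psi)_{ji}}.
\end{equation}
Put $C_{ij}=(c\psi)^\circ_{ij}$ and $D_{ij}=(d\psi)^\circ_{ij}$, and let $\zeta$ be the mean amplitude of $\psi$. Centering changes only diagonal coefficients, and $\sum_i\sqrt{p_i}C_{ii}=\sum_i\sqrt{p_i}D_{ii}=0$. Therefore
\begin{equation}
\Xi=q(\zeta)+\sum_{k,i,j}\frac{w}{x^2-y^2}\left|xC_{ij}+y\bar D_{ji}\right|^2,
\end{equation}
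with the quotient extended continuously to $x=y$. By Cauchy--Schwarz, each summand is at most $2\vartheta(w/2)|C_{ij}|^2+2\vartheta(-w/2)|D_{ji}|^2$. By convexity, this is at most
\begin{equation}
[\vartheta(z_{ij})+\vartheta(\beta)]\,|C_{ij}|^2+[\vartheta(z_{ji})+\vartheta(-\beta)]\,|D_{ji}|^2.
\end{equation}
Bessel's inequality and \eqref{eq:phase} bound the total of the $\vartheta(\pm\beta)$ terms by $\ev{G}_\psi-\zeta^*h\zeta$, and $q(\zeta)\le\zeta^*h\zeta$. Comparison with \eqref{eq:lower} gives $\eps\ev{N}_\psi\le0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:max}]
We claim that every state on $\cH^{\ot n}$ satisfies
\begin{equation}\label{eq:maxbound}
D(\cM^{\ot n})\le\pi R\ev{H_n}.
\end{equation}
Given this, Fano's inequality, monotonicity, and \eqref{eq:donald} show that a private code has $(1-\eps)\ln M\le\pi R\nu+\ln2$. Theorem~\ref{thm:main}(b) then completes the proof.

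Hislop \cite{His} showed that the modular group of $\cA(O_{R'})$ is the conformal flow preserving $O_{R'}$. Consider the coherent state of a smooth wave whose initial data are compactly supported in $|x|<R'$. It is created by a unitary in $\cA(O_{R'})$, so its relative entropy on that algebra is the expectation of the modular Hamiltonian,
\begin{equation}\label{eq:hislop}
\pi\int_{|x|<R'}\frac{R'^2-|x|^2}{R'}\,\frac{|\mathbf E|^2+|\mathbf B|^2}{2}\,dx.
\end{equation}

Now take any smooth wave of finite energy and photon number, and write its initial data as $\mathbf E=\nabla\times\mathbf C$ and $\mathbf B=\nabla\times\mathbf A$ with smooth potentials. For $R'>R$, choose smooth cutoffs $0\le\kappa_j\le1$, compactly supported in $|x|<R'$ and equal to one on $|x|\le R$, such that $\kappa_j\to1$ and $\int(R'-|x|)|\nabla\kappa_j|^2\to0$. Smoothed functions linear in $\ln(R'-|x|)$ between the distances $j^{-2}$ and $j^{-1}$ have these properties. Multiplying the potentials by $\kappa_j$ does not change the state on $\cM$, and \eqref{eq:hislop} for the modified wave converges to \eqref{eq:hislop} for the original one. By monotonicity, $D(\cM)\le\pi R'\ev{H}$. Letting $R'\to R$ and adding over copies proves \eqref{eq:maxbound} for coherent states of smooth waves.

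The algebra $\cM^{\ot n}$ is generated by an increasing sequence of subalgebras, each generated by finitely many canonical pairs of smeared fields. The relative entropy is the limit of its restrictions to them \cite[Ch.~5]{OP}. Restriction to one of these subalgebras is a Gaussian channel on a finite-dimensional subspace of the one-photon space, and its vacuum output is faithful. For $\zeta$ in that subspace, let $h(\zeta)$ be $\pi R$ times the infimum of the energies of smooth waves that project onto $\zeta$. This is a nonnegative Hermitian form, and the preceding paragraph verifies the hypothesis of Lemma~\ref{lem:gauss} for it. Its second quantization is at most $\pi RH_n$, because smooth waves are a form core for the one-photon energy. Lemma~\ref{lem:gauss} thus gives \eqref{eq:maxbound}.
\end{proof}

\section{Discussion}

Under general assumptions on a local quantum field theory in at least two space dimensions, we have shown that $2\pi R$ is both the limit and an attainable rate for sending qubits or secret bits into a slab of thickness $2R$, per unit of mean energy. Neither public discussion nor additional species of field increases it. Only the energy of the signal is charged in our model. The apparatus is idealized, gravity is absent, and the pulses that approach capacity have arbitrarily high frequency.

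Several questions remain. For a ball of fixed radius, we have determined the capacities of a general theory only to within a factor of two. The exact value depends on the theory, and it would be interesting to know when the best rate in Proposition~\ref{prp:ppm} equals it. We also do not know whether public discussion helps the electromagnetic field in a ball. Finally, Corollary~\ref{cor:one} spreads a long message over a large area of the slab. In the blocklength--cost duality of \cite{DPW}, this area plays the role of the blocklength. The capacity at fixed energy per unit area is the corresponding constrained quantity, and one expects the particle content of the theory to reappear there.

\end{document}
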